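# A CLIPPING PROOF OF THE HYPERGRAPH DECOMPOSITION BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HygRL trains one local policy per hyperedge of a multi-agent system and executes their averages. Its main theorems bound the distance between the global process and each local model, and the gap between the global return and the sum of the local returns. We give a short, self-contained proof of both. Clipping a test function shows how approximation errors compose, and inserting this rule into the Bellman equation leaves one linear inequality in one unknown. The argument uses no induction over time, no coupling and no densities. It holds under the original hypotheses, with constants at least as good as the original ones. As an application, we also derive both policy-update guarantees of HygRL with their stated constants.

## 1 INTRODUCTION

Cooperative reinforcement learning on a large network becomes tractable when small groups of agents can be trained separately. Each group then works with an inexact model, and its one-step errors accumulate. Anonymous (2027) quantifies this effect for HygRL, where the groups are overlapping hyperedges. Theorem 1 of that paper compares the occupancy measures and rewards on each hyperedge, and Theorem 2 compares the returns. The proofs run three inductions over time, supported by seven propositions on total variation and by estimates for truncated series.

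These results are variants of the simulation lemma (Kearns & Singh, 2002), for which two kinds of proof are available. The first subtracts two Bellman equations and solves for the largest error (Jiang, 2018). It is short, but for a one-step error $\phi$ it gives $\gamma\phi/(1-\gamma)^2$, whereas the HygRL bound has the additional factor $1-\gamma^{1/\phi}$. The second shows by induction that the two processes retain overlap $(1-\phi)^t$ after $t$ steps. Abate et al. (2013) do this by sequential maximal coupling, and Bian & Abate (2017) by a matching argument. Lobel & Parr (2024) use entrywise minima of transition probabilities and then sum over time, obtaining the optimal simulation lemma. They also observe that the usual Bellman recursion loses accuracy because it can count more than the total probability mass as erroneous.

In this paper, we remove that loss within the Bellman recursion, by clipping the test function at 1. Our contributions are the following.

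**(i) A one-step proof.** A composition rule and one use of the Bellman equation replace both the induction and the summation over time. All three occupancy estimates follow together.

**(ii) Both main theorems at full strength.** We allow general state and action spaces, every $\gamma\in[0,1)$ and every error profile. In Theorem 2, the coefficient of the reward error improves from 3 to 1.

**(iii) The policy-update guarantees.** We deduce Corollaries 1 and 2 of Anonymous (2027) using only standard properties of the KL divergence in addition.

The ingredients have precedents. The composition rule is a projected form of Lemma 2 of Abate et al. (2013), and the constant in our Lemma 2 is that of Lobel & Parr (2024). Clipped value functions occur in robust dynamic programming with total variation uncertainty (Iyengar, 2005; Shi et al., 2023), where Shi et al. use a related one-step argument to bound the range of a robust value function. What we add is the short derivation and its application to hypergraph decomposition.

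## 2 MODEL FORMULATION

We use the model of Anonymous (2027). The agents are the vertices of a finite hypergraph $(\mathcal N,\mathcal E)$, and agent $i$ lies in $n_i\ge1$ hyperedges. The global spaces are $\mathcal S=\prod_i\mathcal S_i$, $\mathcal A=\prod_i\mathcal A_i$ and $\mathcal Z=\mathcal S\times\mathcal A$. On points and spaces, the subscripts $e$ and $-e$ select the coordinates inside and outside $e$. All functions and kernels are measurable.

The system has initial law $\mu$, transition kernel $P$, discount $\gamma\in[0,1)$ and reward $r=\sum_i r_i$, where $|r_i|\le R_i$. Given weights with $\sum_{e\ni i}w_{i,e}=1$, put
$$\tilde r_e=\sum_{i\in e}w_{i,e}r_i,\qquad R_e=\sum_{i\in e}|w_{i,e}|R_i .$$
Then $r=\sum_e\tilde r_e$ and $|\tilde r_e|\le R_e$. We write $\nu h=\int h\,\mathrm d\nu$ and $\|\nu-\nu'\|_{\rm TV}=\sup_E|\nu(E)-\nu'(E)|$.

**Definition 1 (Hypergraphic environment).** Each hyperedge has a local model $(\mu_e,P_e,r_e)$ on $\mathcal S_e$ and $\mathcal A_e$, in which $\mu_e$ is the marginal of $\mu$. For every $z\in\mathcal Z$:

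**(i)** the $\mathcal S_e$-marginal of $P(\cdot|z)$ is within $\epsilon_p(e)\in[0,1]$ of $P_e(\cdot|z_e)$ in total variation;

**(ii)** $|\tilde r_e(z)-r_e(z_e)|\le\epsilon_r(e)R_e$.

Agent $i$ holds a policy $\pi_{i,e}(\cdot|s_i)$ for each $e\ni i$. The local model runs $\pi_e=\bigotimes_{i\in e}\pi_{i,e}$. The global system runs $\bar\pi=\bigotimes_i\bar\pi_i$, where $\bar\pi_i=n_i^{-1}\sum_{e\ni i}\pi_{i,e}$.

The global occupancy measures are
$$\eta=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t),\qquad \rho=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(z_t),$$
and $\rho(\cdot|z)$ denotes the second sum for the process started at $z_0=z$. The corresponding measures of the local model are $\eta_e$, $\rho_e$ and $\rho_e(\cdot|z_e)$. The returns are $J(\bar\pi)=\rho r$ and $J_e(\pi_e)=\rho_er_e$.

Let $\eta^e$ and $\rho^e$ be the marginals of $\eta$ and $\rho$ on $e$. Let $\lambda$ be the $\mathcal Z_{-e}$-marginal of the probability measure $(1-\gamma)\rho$, and define
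$$\rho^e(E|z_e)=\int\rho(E\times\mathcal Z_{-e}|z_e,z_{-e})\,\lambda(\mathrm dz_{-e}),\qquad r^e(z_e)=\int\tilde r_e(z_e,z_{-e})\,\lambda(\mathrm dz_{-e}).\tag{1}$$

Finally, set $\mathcal F_a(x)=x(1-\gamma^{a/x})$ for $x>0$, with $\mathcal F_a(0)=0$ and $\mathcal F=\mathcal F_1$.

## 3 OUR METHOD

In this section, we assign a number to each pair consisting of a global and a local kernel. We then bound this number under composition and under discounting.

### 3.1 Overview

Suppose that each space $X$ has a measurable projection $x\mapsto x_e$ to a local space $X_e$. The identity projection is allowed. Write $E^\uparrow$ for the preimage of a local event $E$.

A Markov kernel $K$ from $X$ to $Y$, paired with a Markov kernel $K_e$ from $X_e$ to $Y_e$, has *defect*
$$d(K)=\sup_{x,E}\big[K(E^\uparrow|x)-K_e(E|x_e)\big]\in[0,1].$$
Taking complements shows that this is the supremum over $x$ of the total variation distance between the projection of $K(\cdot|x)$ and $K_e(\cdot|x_e)$. The product $KL$ means "first $K$, then $L$" and is paired with $K_eL_e$. A probability measure counts as a kernel from a one-point space.

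We use one elementary fact. If $\nu,\nu'$ are probability measures and $w$ takes values in $[a,a+\ell]$, then
$$|\nu w-\nu'w|=\Big|\int_a^{a+\ell}\big[\nu(w>t)-\nu'(w>t)\big]\,\mathrm dt\Big|\le\ell\,\|\nu-\nu'\|_{\rm TV}.\tag{2}$$

### 3.2 Composition by Clipping

**Lemma 1.** $d(KL)\le d(K)+d(L)-d(K)d(L)$.

*Proof.* Fix $x$ and $E$. Put $D=d(L)$ and $w(y_e)=\min\{1,\,L_e(E|y_e)+D\}$. Then $L(E^\uparrow|y)\le w(y_e)$, and $w$ takes values in $[D,1]$. By (2),
$$\begin{aligned}KL(E^\uparrow|x)&\le\int w(y_e)\,K(\mathrm dy|x)\\&\le\int w(y_e)\,K_e(\mathrm dy_e|x_e)+(1-D)\,d(K)\\&\le K_eL_e(E|x_e)+D+(1-D)\,d(K).\qquad\square\end{aligned}$$

The bound in Lemma 1 is nondecreasing in each defect, so either defect may be replaced by an upper bound in $[0,1]$.

### 3.3 Discounting in One Step

For a kernel $K$ from a space to itself, let $G_K=(1-\gamma)\sum_{t\ge0}\gamma^tK^t$. This is a Markov kernel, and we pair it with $G_{K_e}$.

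**Lemma 2.** If $d(K)\le\theta\le1$, then $d(G_K)\le\dfrac{\gamma\theta}{1-\gamma+\gamma\theta}$.

*Proof.* The Bellman equation $G_K=(1-\gamma)I+\gamma KG_K$ holds both globally and locally. The identity terms cancel in the defect, so Lemma 1 gives
$$d(G_K)=\gamma\,d(KG_K)\le\gamma\theta+\gamma(1-\theta)\,d(G_K).$$
Solve for $d(G_K)$. $\square$

**Remark.** Without clipping, the factor $1-\theta$ would be absent, and we would obtain only the classical bound $\gamma\theta/(1-\gamma)$.

## 4 THEORETICAL ANALYSIS

We now state the two main theorems and their application. The remaining proofs are in Appendix A. We keep the original assumption on the policies.

**Assumption 1.** There are constants $\delta_i$ such that $\|\pi_{i,e}(\cdot|s_i)-\bar\pi_i(\cdot|s_i)\|_{\rm TV}\le\delta_i$ for all $i$, all $e\ni i$ and all $s_i$.

Put $\delta_e=\sum_{i\in e}\delta_i$ and $\phi_e=\epsilon_p(e)+\delta_e$. With $\beta_e=\min\{1,\delta_e\}$ and $\theta_e=\min\{1,\phi_e\}$, our constants are
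$$c_e=\frac{\gamma\theta_e}{1-\gamma+\gamma\theta_e},\qquad b_e=\beta_e+(1-\beta_e)c_e .$$
In each chain of inequalities below, the last expression is the bound stated by Anonymous (2027).

**Theorem 1.** *In a hypergraphic environment satisfying Assumption 1, for all $e$ and $z_e$,*
$$\begin{aligned}
\|\eta^e-\eta_e\|_{\rm TV}&\le\frac{c_e}{1-\gamma}\le\frac{\gamma\mathcal F(\phi_e)}{(1-\gamma)^2},\\
\|\rho^e-\rho_e\|_{\rm TV}&\le\frac{b_e}{1-\gamma}\le\frac{\mathcal F_{1+\epsilon_p(e)}(\phi_e)}{(1-\gamma)^2}-\frac{\epsilon_p(e)}{1-\gamma},\\
\|\rho^e(\cdot|z_e)-\rho_e(\cdot|z_e)\|_{\rm TV}&\le\frac{c_e}{1-\gamma}\le\frac{\gamma\mathcal F(\phi_e)}{(1-\gamma)^2},\\
|r_e(z_e)-r^e(z_e)|&\le\epsilon_r(e)R_e,\\
|r^e(z_e)|&\le R_e.
\end{aligned}$$

The second estimate controls the return on one hyperedge, and summing over hyperedges gives the global result.

**Theorem 2.** *Under the same hypotheses,*
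$$\Big|J(\bar\pi)-\sum_eJ_e(\pi_e)\Big|\le\sum_e\frac{\epsilon_r(e)+2b_e}{1-\gamma}R_e\le\sum_eH_eR_e,$$
*where*
$$H_e=\frac{2\mathcal F_{1+\epsilon_p(e)}(\phi_e)}{(1-\gamma)^2}+\frac{3\epsilon_r(e)-2\epsilon_p(e)}{1-\gamma}.$$

**Discussion.** The function $\mathcal F$ plays no part in proving the bounds in terms of $b_e$ and $c_e$. It enters only in Lemma 3, a scalar comparison with the original constants.

We next turn to the HATRL update (Zhong et al., 2024) as used in HygRL. Fix an order $i_1,\dots,i_m$ of $e$, where $m=|e|$. Abbreviate $\pi_{i_j,e}$ and $\bar\pi_{i_j}$ to $\pi_j$ and $\bar\pi_j$, and let the subscripts $<j$ and $>j$ denote products over earlier and later agents. For a joint policy $\sigma$, write $(\sigma h)(s)=\int h(s,a)\,\sigma(\mathrm da|s)$. Define
$$Q^e(z_e)=\rho^e(\cdot|z_e)\,r^e,\qquad L_j(\sigma_j)=\eta^e\big[(\pi'_{<j}\otimes\sigma_j\otimes\bar\pi_{>j})Q^e\big].$$
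Up to a term independent of $\sigma_j$, this is the surrogate of Anonymous (2027). The agents successively choose
$$\pi'_j\in\arg\max_{\sigma_j}\Big[L_j(\sigma_j)-\frac{8\gamma R_e}{(1-\gamma)^3}\mathrm D_{\rm KL}^{\max}(\pi_j,\sigma_j)\Big],\tag{3}$$
where the superscript "max" denotes the supremum over states.

**Corollary 1.** *Under the same hypotheses, update (3) satisfies $J_e(\pi'_e)\ge J_e(\pi_e)-D_eR_e$, where*
$$D_e=\frac{8\gamma}{(1-\gamma)^3}\Big(m\mathcal F(\phi_e)+\sum_{i\in e:\,n_i>1}\frac{n_i\log n_i}{n_i-1}\delta_i\Big)+\frac{2}{(1-\gamma)^2}\Big(m\epsilon_r(e)+\sum_{j=1}^m(2j-1)\delta_{i_j}\Big).$$

**Corollary 2.** *Suppose that every hyperedge performs (3) and that Assumption 1 holds before and after the update. Then*
$$J(\bar\pi')\ge J(\bar\pi)-\sum_e(H_e+D_e)R_e.$$
*For uniformly random update orders, $\mathbb EJ(\bar\pi')\ge J(\bar\pi)-\sum_eM_eR_e$ with $M_e=H_e+\mathbb ED_e$.*

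**Discussion.** Since $\mathbb E\sum_j(2j-1)\delta_{i_j}=m\delta_e$, this $M_e$ is exactly the constant stated by Anonymous (2027). The original proof likewise averages over orders and uses Assumption 1 for the updated policies. However, its two applications of Theorem 2 give $2H_e+\mathbb ED_e$, and the factor 2 is dropped in its final simplification. Our proof establishes the constant as stated.

## 5 CONCLUSION

Clipping one test function makes the Bellman recursion strong enough to prove the hypergraph decomposition bounds directly. The same lemmas support the policy-update guarantees. They use only measurable projections, so they also apply to other forms of state abstraction.

## A PROOFS OF THEORETICAL RESULTS

We fix a hyperedge and omit $e$ from the scalars $\epsilon_p,\epsilon_r,\delta,\phi,\beta,\theta,b,c,R$.

### A.1 Technical Lemma

**Lemma 3.** $\displaystyle c\le\frac{\gamma\mathcal F(\phi)}{1-\gamma}$ and $\displaystyle b\le\frac{\mathcal F_{1+\epsilon_p}(\phi)}{1-\gamma}-\epsilon_p$.

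*Proof.* If $\gamma\phi=0$, the claims read $0\le0$ and $\beta\le\delta$. Otherwise, $f(a)=\mathcal F_a(\phi)/(1-\gamma)$ is concave, with $f(0)=0$ and $f(\phi+a)=\phi+\gamma f(a)$. For $0\le t\le\phi$ and $\tau=\min\{1,t\}$, we have
$$f(1+\phi-t)-(\phi-t)\ge\tau+(1-\tau)\gamma f(1).$$
Indeed, if $t\le1$, the left side equals $t+\gamma f(1-t)$, and concavity gives $f(1-t)\ge(1-t)f(1)$. If $t>1$, the left side is at least 1, because concavity gives $f(a)\ge a$ on $[0,\phi]$.

Taking $t=\phi$ gives $(1-\gamma+\gamma\theta)f(1)\ge\theta$, so $c\le\gamma f(1)$. Taking $t=\delta$ then gives $f(1+\epsilon_p)-\epsilon_p\ge\beta+(1-\beta)c=b$. $\square$

### A.2 Theorems 1 and 2

*Proof of Theorem 1.* Let $\Pi$ be the kernel that sends $s$ to $(s,a)$ with $a\sim\bar\pi(\cdot|s)$, and define $\Pi_e$ in the same way from $\pi_e$. Replacing the factors $\bar\pi_i$ by $\pi_{i,e}$ one at a time shows that $d(\Pi)\le\beta$. Definition 1 gives $d(\mu)=0$ and $d(P)\le\epsilon_p$.

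By Lemma 1, both $\Pi P$ and $P\Pi$ have defect at most $\theta$. By Lemma 2, both $G_{\Pi P}$ and $G_{P\Pi}$ have defect at most $c$. Now
$$(1-\gamma)\eta=\mu G_{\Pi P},\qquad(1-\gamma)\rho=\mu G_{\Pi P}\Pi,\qquad(1-\gamma)\rho(\cdot|z)=G_{P\Pi}(\cdot|z),$$
and the same identities hold locally. By Lemma 1, the three defects are at most $c$, $b$ and $c$. The first two are the required marginal estimates.

The third estimate holds at $z=(z_e,z_{-e})$ for every $z_{-e}$. So do $|r_e(z_e)-\tilde r_e(z)|\le\epsilon_rR$ and $|\tilde r_e(z)|\le R$. Averaging against $\lambda$, as in (1), gives the last three estimates. Lemma 3 supplies the comparisons with $\mathcal F$. $\square$

*Proof of Theorem 2.* We clip once more, putting $w=\min\{R,\,r_e+\epsilon_rR\}$. Then $-R\le\tilde r_e(z)\le w(z_e)\le R$. By (2) and Theorem 1,
$$\rho\tilde r_e\le\rho^ew\le\rho_ew+\frac{2bR}{1-\gamma}\le J_e(\pi_e)+\frac{(\epsilon_r+2b)R}{1-\gamma}.$$
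Negating both rewards gives the matching lower bound. Sum over $e$, using $\sum_e\tilde r_e=r$. Finally, Lemma 3 gives
$$\frac{3\epsilon_r+2b}{1-\gamma}\le H_e,\tag{4}$$
which implies the second inequality. $\square$

This completes the proof of the main theorems.

### A.3 Corollaries 1 and 2

We follow the trust-region argument of Kakade & Langford (2002) and Schulman et al. (2015), with the agent-by-agent telescoping of Zhong et al. (2024). We use additivity of KL divergence for product measures and Pinsker's inequality, $\mathrm D_{\rm KL}(\nu\|\nu')\ge2\|\nu-\nu'\|_{\rm TV}^2$.

*Proof of Corollary 1.* If $R=0$, then $r_e=0$ and there is nothing to prove. Otherwise, give the local model the reward $r^e$, and let $J^*$ be its return. By Theorem 1, $|J^*-J_e|\le\epsilon_rR/(1-\gamma)$ for every policy.

Let $Q(z_e)=\rho_e(\cdot|z_e)\,r^e$ and $V=\pi_eQ$. Primes on occupancy measures refer to $\pi'_e$. Integrating $Q=r^e+\gamma P_eV$ against $\rho'_e$ and using $\eta'_e=\mu_e+\gamma\rho'_eP_e$ gives the performance difference identity
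$$J^*(\pi'_e)-J^*(\pi_e)=\eta'_e\big[(\pi'_e-\pi_e)Q\big].\tag{5}$$

*Passing to the sampled quantities.* Let $\nu,\nu',\hat\nu$ be the probability measures obtained by multiplying $\eta_e,\eta'_e,\eta^e$ by $1-\gamma$. Put $\alpha=\sup_s\|\pi'_e(\cdot|s)-\pi_e(\cdot|s)\|_{\rm TV}$ and
$$g=\frac{1-\gamma}{R}(\pi'_e-\pi_e)Q,\qquad\hat g=\frac{1-\gamma}{R}(\pi'_e-\pi_e)Q^e.$$
Both $|Q|$ and $|Q^e|$ are at most $R/(1-\gamma)$. Theorem 1 and (2) give $|Q-Q^e|\le2cR/(1-\gamma)$. Applying (2) again yields $|g|\le2\alpha$ and $|g-\hat g|\le4c\alpha$.

Theorem 1 also gives $\|\nu-\hat\nu\|_{\rm TV}\le c$. Lemmas 1 and 2, applied to the pair $(\Pi'_eP_e,\Pi_eP_e)$ with identity projections, give $\|\nu'-\nu\|_{\rm TV}\le\gamma\alpha/(1-\gamma)$. Hence
$$\nu'g\ge\hat\nu\hat g-8c\alpha-\frac{4\gamma\alpha^2}{1-\gamma}.\tag{6}$$

*Using the update rule.* Expand $\hat\nu\hat g$ by
$$\pi'_e-\pi_e=\sum_{j=1}^m\pi'_{<j}\otimes(\pi'_j-\pi_j)\otimes\pi_{>j}.$$
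The $j$th term is a difference of two expectations of a function with values in $[-1,1]$. By (2), replacing $\pi_{>j}$ by $\bar\pi_{>j}$ changes it by at most $4\sum_{k>j}\delta_{i_k}$. These errors sum to $T=4\sum_k(k-1)\delta_{i_k}$. After the replacement, the $j$th term is
$$\frac{(1-\gamma)^2}{R}\big[L_j(\pi'_j)-L_j(\pi_j)\big]\ge\frac{8\gamma}{1-\gamma}\mathrm D_{\rm KL}^{\max}(\pi_j,\pi'_j),$$
because $\pi_j$ is a candidate in (3). By additivity and Pinsker's inequality, these divergences sum to at least $2\alpha^2$. Thus $\hat\nu\hat g\ge16\gamma\alpha^2/(1-\gamma)-T$. Since $c\le\gamma/(1-\gamma)$, inequality (6) gives
$$\nu'g\ge c\,(12\alpha^2-8\alpha)-T\ge-\tfrac43c-T.$$

*Comparing constants.* Insert this into (5) and return from $J^*$ to $J_e$:
$$J_e(\pi'_e)-J_e(\pi_e)\ge-\frac{2\epsilon_r+\frac43c+T}{(1-\gamma)^2}R.$$
Lemma 3 and $m\ge1$ give $D_e\ge(2\epsilon_r+8c+T+2\delta)/(1-\gamma)^2$. As $b\le\delta+c$, we conclude that
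$$J_e(\pi'_e)-J_e(\pi_e)\ge-\Big(D_e-\frac{2b}{1-\gamma}\Big)R.\tag{7}$$
This implies the corollary. $\square$

*Proof of Corollary 2.* Apply the first inequality of Theorem 2 before and after the update, and use (7) on each hyperedge. The coefficient of $R_e$ in the total loss is at most
$$\frac{2(\epsilon_r+2b)}{1-\gamma}+D_e-\frac{2b}{1-\gamma}=\frac{2\epsilon_r+2b}{1-\gamma}+D_e\le H_e+D_e,$$
where the last step is (4). Taking expectations over the update orders proves the final assertion. $\square$
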